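\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\begin{document}

\title{Optimal superlinear convergence with one finite-precision vector per round via the Douglas-Rachford envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a regularized sum by a server and its clients. Yi and Freris proved that exchanging one vector in $\R^d$ per client and round suffices for asymptotic superlinear convergence. Under their assumptions, we give a globally convergent method without line search whose messages are about as long as one vector written to the current accuracy. Its order of convergence is $1+\Omega(1/\sqrt d)$, against $1+O(\log d/d)$ for secant-type methods. With words of $\log(1/\epsilon)$ bits, it reaches a high accuracy $\epsilon$ in $O(\sqrt d+\log\log(1/\epsilon))$ rounds, plus a term independent of $\epsilon$. We prove that both rates are optimal among all randomized protocols.
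\end{abstract}

\section{Introduction}
In many learning and control applications, the data are spread over $m$ clients that communicate only with a server. Their task is to
\begin{align}
\underset{x\in\R^d}{\text{minimize}}\ \ \sum_{i=1}^m f_i(x)+\frac{\lambda}{2}\|x\|^2,\label{pro}
\end{align}
where $\lambda>0$ and only client $i$ knows $f_i$. Newton's method needs few rounds but sends matrices. We ask how few rounds suffice when a message has the size of one vector.

Yi and Freris \cite{yf} run BFGS on the Douglas-Rachford envelope \cite{psb,tsp} of the dual of (\ref{pro}). Their method QND2R has messages of this size, avoids line search, and is tuned from $\lambda$ and $m$ alone. For strongly convex $f_i$ with Lipschitz gradients and Hessians, their Theorem~1 states that it converges superlinearly and eventually takes unit steps. The theorem gives neither a rate nor the time at which the fast phase starts.

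Explicit rates $\exp(-\Omega(k\log k))$ after $k$ iterations are known for BFGS locally \cite{rn}, globally \cite{jjm}, and without line search \cite{ygl}. Kumada, Marumo and Takeda \cite{kmt} recently obtained a global doubly exponential rate by choosing the curvature pairs optimally. Its order is the positive root of $t^d=t^{d-1}+1$. Like the order of the multivariate secant method \cite{or}, this is $1+\Theta(\log d/d)$. In the distributed setting, \cite{lcll} uploads a frozen Hessian at one column per round, so that a renewal takes $d$ rounds. FedNL \cite{fednl} learns the Hessian from compressed corrections, and \cite{ada} quantizes it. To our knowledge, no published guarantee for one vector per round has order above $1+O(\log d/d)$. As $\epsilon\to0$, that order means about $(d/\log d)\log\log(1/\epsilon)$ rounds.

An exact real number can encode a whole matrix, so we measure messages in bits: a vector is $d$ words of $w$ bits. This reveals unused capacity. Near the solution, the receiver already knows most digits of a transmitted iterate. We replace them by the leading digits of the \emph{entire} local Jacobian. The precision of the server's Jacobian then grows with the bits sent so far, and every round adds a proportional number of digits to the solution. This double accumulation produces the square root of $d$.

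The ingredients of the method are known: iterative refinement \cite{moler}, coding of differences \cite{tl}, quantized curvature \cite{ada,fednl}, gradual upload of a frozen matrix \cite{lcll}, and safeguarding by the residual \cite{sm}. What is new is the allocation of precision, the resulting rates, and the proof that they cannot be improved.

Earlier lower bounds concern the total number of bits \cite{tl,vww,glp}, a restricted class of algorithms or a single round \cite{as}, or calls to a second order oracle \cite{ass}. Ours hold for arbitrary messages and any number of rounds. They follow the idea of round elimination \cite{mnsw}. For linear systems the same matrices are used in all rounds, and we handle this by tracking whether a client can name a \emph{subspace} close to the solution. For the $\log\log(1/\epsilon)$ term we embed pointer chasing \cite{nw}, in the spirit of the bound for linear programs in \cite{akz}.

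\noindent\textbf{Contributions}:
\begin{enumerate}
\item We give a quasi-Newton method on the envelope that uses no line search, function values, Hessians or smoothness constants. With words as long as the current accuracy, it converges globally with order $1+\Omega(1/\sqrt d)$ after an explicit number of rounds (Theorem~\ref{thm:main}).
\item We prove that $N$ correct bits in $k\ll N$ rounds require $\Omega(d^2N/k)$ bits of communication, even for two well-conditioned quadratics (Theorem~\ref{thm:quad}). It follows that the order $1+\Theta(1/\sqrt d)$ is optimal (Corollary~\ref{cor:order}).
\item For well-conditioned problems, high accuracy $2^{-N}$ and words of $W\le N$ bits, we show that the optimal number of rounds is
\[\Theta\big(\log N+\sqrt{dN/W}+N/W\big)\]
(Corollary~\ref{cor:rounds}). For $W=N$ this is $\Theta(\sqrt d+\log N)$.
\end{enumerate}

\section{Algorithm Establishment}
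Norms are Euclidean or spectral, logarithms are to base $2$, and $O(\cdot)$ hides absolute constants. For $z=(z_1,\dots,z_m)\in\R^{md}$, let $\hat z=\frac1m\sum_iz_i$ and $Qz=(\hat z,\dots,\hat z)$. The solution of (\ref{pro}) is $x^\star$.

\subsection{An equation from the envelope of the dual problem}
Take $\gamma=\lambda/(3m)$ as in \cite{yf}, and define
\begin{align}
P_i(z_i)&=\underset{x}{\text{argmin}}\Big\{f_i(x)+\frac\gamma2\|x-z_i\|^2\Big\},\label{local}\\
R(z)&=P(z)+\tfrac12Qz,\notag
\end{align}
where $P(z)=(P_1(z_1),\dots,P_m(z_m))$. Under the substitution $y=-\gamma(I+Q)z$, problem (\ref{local}) is the local problem of \cite[Sec.~II-A]{yf}, and the gradient of their envelope becomes
\[\nabla H_\gamma^{\text{DR}}(y)=-(I-\tfrac12Q)R(z).\]
We therefore solve $R(z)=0$. All parties are given an arbitrary starting point $z^0$ and a positive number $\rho\ge\|R(z^0)\|$. For $z^0=0$, one obtains $\rho$ by collecting the binary exponents of the numbers $\|P_i(0)\|$.

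\subsection{Messages}
The server keeps a point $z$, an approximation $\tilde x$ of $P(z)$, a model $J$ of the Jacobian $R'$, and two integers $n$ and $g$. The integer $n$ counts the certified digits, and $g$ is the number of digits that a unit step is required to gain. The word length $w$ follows one of two rules:
\begin{align*}
\text{adaptive: }\ w=n+1,\qquad\text{fixed: }\ w=W.
\end{align*}
We write $[\cdot]_\delta$ for rounding each coordinate to the nearest multiple of $\delta/(md)$. This moves a point of $\R^{md}$ by at most $\delta/2$. Only rounded increments of $z_i$ and $\tilde x_i$ are transmitted.

Half of each upload is reserved for a \emph{transfer}. When a transfer opens, client $i$ forms the $d\times d$ matrix with columns
\begin{align}
\frac{P_i(z_i+te_j)-P_i(z_i)}{t},\qquad t=\frac{\rho\,2^{-4g}}{d},\label{fd}
\end{align}
where $e_1,\dots,e_d$ is the standard basis. It rounds the entries to multiples of $2^{-4g}/d$ and calls the result $D_i$. The entries lie in $[-1,1]$, because $P_i$ is nonexpansive. We always have $g\ge g_0:=\lceil\log d\rceil+2$, so $D_i$ is written with $5gd^2$ bits. These are uploaded at $d\lceil w/2\rceil$ bits per round. When the last bit arrives, the server renews $J$ and doubles $g$.

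\subsection{Stepsize selection}
In mode \emph{unit}, the server tries a full quasi-Newton step and keeps it if it certifies $g$ new digits. After a rejection, it spends one round in mode \emph{safe} on a step of fixed size along the negative residual. Each round is a single exchange. A round has four possible outcomes: rejection, or acceptance with $n$ raised by $0$, $1$ or $g$. Two bits in the next download thus keep the clients synchronized. The steps are listed in Alg.~\ref{server} and Alg.~\ref{client}.

\begin{algorithm}[t]
\caption{(server view)}\label{server}
\textbf{initialization}: $z=z^0$, $\tilde x=-\frac12Qz^0$, $n=0$, $g=g_0$, $J=I$, mode \emph{safe}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State set $w$, $\delta=\rho2^{-n-4g}/(2k^2)$, $r=\tilde x+\frac12Qz$
\State open a transfer if none is open and $\min\{n,w\}\ge20g$
\State $s=[-J^{-1}r]_\delta$ (\emph{unit}) or $s=[-\frac23r]_\delta$ (\emph{safe})
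\State \underline{send} $s_i$ and the outcome of round $k-1$
\State \underline{receive} $\xi_i$ and, during a transfer, a piece of $D_i$
\State $\varphi=\|\tilde x+\xi+\frac12Q(z+s)\|+\delta$
\If{the mode is \emph{safe}}
\State $z\gets z+s$, $\tilde x\gets\tilde x+\xi$, switch to \emph{unit}
\State if $\varphi\le\rho2^{-n-1}$, let $n\gets n+1$
\ElsIf{$\varphi\le\rho2^{-n-g}$}
\State $z\gets z+s$, $\tilde x\gets\tilde x+\xi$, $n\gets n+g$
\Else
\State reject the step and switch to \emph{safe}
\EndIf
\If{a transfer has just been completed}
\State $g\gets2g$, $J\gets\operatorname{diag}(D_1,\dots,D_m)+\frac12Q$
\State if $J$ is singular or $\|J^{-1}\|>2^g$, let $J\gets I$
\EndIf
\State output $x^k=-\hat z/2$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{(client $i$, round $k$)}\label{client}
\begin{algorithmic}[1]
\State \underline{receive} $s_i$ and the outcome of round $k-1$
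\State update $z_i,\tilde x_i,n,g,w,\delta$ as in Alg.~\ref{server}
\State if a transfer opens, compute $D_i$ from (\ref{fd})
\State \underline{send} $\xi_i=[P_i(z_i+s_i)-\tilde x_i]_\delta$
\State during a transfer, attach the next $d\lceil w/2\rceil$ bits of $D_i$
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}
We use the two assumptions of \cite{yf}, except that $f_i$ need not be strongly convex.

\begin{assumption}\label{a1}
Every $f_i$ is twice differentiable, and $0\preceq\nabla^2f_i(x)\preceq L_2I$ on $\R^d$.
\end{assumption}
\begin{assumption}\label{a2}
Every $\nabla^2f_i$ is $L_3$-Lipschitz.
\end{assumption}

Both hold throughout this section. The following quantities appear only in the analysis:
\begin{gather*}
\kappa=1+L_2/\gamma,\qquad M=L_3/\gamma,\\
K=\big\lceil\log\big(64d\kappa^2(1+M\rho)\big)\big\rceil.
\end{gather*}
Note that $K>g_0$. We write $z^k,n_k$ for the values of $z,n$ after round $k$, and $\delta_k$ for the value of $\delta$ in that round.

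\begin{property}\label{prop}
The Jacobian $R'$ is symmetric and $M$-Lipschitz, and $\kappa^{-1}I\preceq R'\preceq\frac32I$. The map $R$ has a unique zero $z^\star$, and $x^\star=-\hat z^\star/2$. For every $z$,
\begin{align}
\|z-z^\star\|&\le\kappa\|R(z)\|,\label{eb}\\
\|R(z-\tfrac23R(z))\|&\le\big(1-\tfrac2{3\kappa}\big)\|R(z)\|.\label{gd}
\end{align}
\end{property}
\begin{proof}
The map $P_i$ is the inverse of $x\mapsto x+\nabla f_i(x)/\gamma$, so
\[P_i'(z_i)=\big(I+\nabla^2f_i(P_i(z_i))/\gamma\big)^{-1}.\]
Its eigenvalues lie in $[1/\kappa,1]$. It is $M$-Lipschitz by the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$. Adding $Q/2$ gives the claims on $R'$.

Let $z_i^\star=x^\star+\nabla f_i(x^\star)/\gamma$. Then $P_i(z_i^\star)=x^\star$ and $\hat z^\star=x^\star-\lambda x^\star/(m\gamma)=-2x^\star$, so $R(z^\star)=0$. Finally, $R(z')-R(z)=G(z'-z)$, where $G$ is the average of $R'$ over the segment. Taking $z'=z^\star$ gives (\ref{eb}) and uniqueness. Taking $z'=z-\frac23R(z)$ gives (\ref{gd}).
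\end{proof}

\begin{lemma}\label{lem:global}
Under either rule, for all $k\ge0$,
\[\|R(z^k)\|\le2\rho2^{-n_k},\qquad n_k\ge\frac{k}{8\kappa}-2.\]
Each message of round $k$ has at most $dw+O(d\log(2mdk))$ bits.
\end{lemma}
\begin{proof}
Round $1$ has $r=s=0$ and is accepted. Consider the start of a round $k\ge2$, and put $a=\rho2^{-n}$. The last accepted round $k'$ is $k-1$ or $k-2$, and it is $k-1$ if the mode is \emph{unit}. Let $g'\ge2$ be the value of $g$ used in round $k'$. Since the start of that round, $n$ has grown by at most $g'$. Hence
\begin{align}
\|r-R(z)\|=\|\tilde x-P(z)\|\le\delta_{k'}\le\frac{a\,2^{-3g'}}{2k'^2}.\label{err}
\end{align}
As $k'\ge k/3$, we get $\delta_{k'}+\delta_k\le a/k^2$. Since $R$ is $\frac32$-Lipschitz, (\ref{gd}) shows that a safe step satisfies
\begin{align}
\|R(z+s)\|\le\big(1-\tfrac2{3\kappa}\big)\|R(z)\|+a/k^2.\label{safe}
\end{align}
In every round, $\|R(z+s)\|\le\varphi\le\|R(z+s)\|+2\delta_k$. Thus $\|R(z)\|\le\rho2^{-n}$ holds initially and right after each increase of $n$. Until the next increase, only safe steps move $z$. The first claim follows from (\ref{safe}) and $\sum_{k\ge2}k^{-2}<1$.

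Suppose that $n$ does not increase during $2\lceil3\kappa\rceil\le8\kappa$ consecutive rounds, all with $k\ge5\sqrt\kappa$. At least $3\kappa$ of them are safe. By (\ref{safe}), the last safe one has
\[\varphi\le\big(2e^{-2}+\tfrac3{50}\big)a+2\delta_k<a/2,\]
so it increases $n$, a contradiction. Hence $n_k\ge\lfloor(k-5\kappa)/(8\kappa)\rfloor$, which gives the second claim.

We have $\|r\|\le3a$ and $\|J^{-1}\|\le2^g$. Therefore $\|s\|\le4\cdot2^ga$ and $\|\xi\|\le\|s\|+a+\delta_k\le5\cdot2^ga$, also in round $1$. Each coordinate of $s$ or $\xi$ is thus specified by an integer of magnitude at most $10mdk^22^{5g}$. Either $g=g_0$, or $5g\le w/2$ by the condition for opening a transfer. Adding the piece of $D_i$ and the two outcome bits gives the stated length.
\end{proof}

\begin{lemma}\label{lem:unit}
If $g\ge K$, every step in mode \emph{unit} is accepted.
\end{lemma}
\begin{proof}
Put $E=(1+M\rho)2^{-2g}$, so that $E\le2^{-g}/(64\kappa^2)$. The last completed transfer was opened with parameter $g/2$, at a point $z^\circ$ where $n\ge10g$. By Lemma~\ref{lem:global} and (\ref{eb}), $\|z^\circ-z^\star\|\le2\kappa\rho2^{-10g}$.

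Each column in (\ref{fd}) is within $Mt/2$ of the corresponding column of $P_i'(z_i^\circ)$, where $t=\rho2^{-2g}/d$. Rounding changes the matrix by at most $2^{-2g}$ in norm. So $\|D_i-P_i'(z_i^\circ)\|\le E$, and the assembled matrix satisfies
\[\|J-R'(z^\star)\|\le E+2\kappa M\rho2^{-10g}\le2\kappa E\le\tfrac1{2\kappa}.\]
It follows that $\|J\|\le2$ and $\|J^{-1}\|\le2\kappa\le2^g$. In particular, $J$ was not replaced by $I$.

Let $a=\rho2^{-n}\le\rho2^{-10g}$. Then $\|s\|\le7\kappa a$, and the segment from $z$ to $z+s$ lies within $9\kappa a$ of $z^\star$. The average $G$ of $R'$ over it satisfies $\|G-J\|\le2\kappa E+9\kappa Ma\le3\kappa E$. Write
\[R(z+s)=(R(z)-r)+(r+Js)+(G-J)s.\]
In (\ref{err}) we have $k'=k-1$, hence $g'\ge g/2$. The three terms have norms at most $a2^{-3g/2}/2$, $\delta_k$ and $21\kappa^2Ea$. Consequently
\[\varphi\le a2^{-g}\big(\tfrac122^{-g/2}+\tfrac322^{-3g}+\tfrac{21}{64}\big)<a2^{-g}.\qedhere\]
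\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1} and \ref{a2} hold, let $y^k=-\gamma(I+Q)z^k$, and let $y^\star$ be the minimizer of the envelope. From any starting point, Alg.~\ref{server} converges, with
\[\|x^k-x^\star\|\le\kappa\rho2^{-n_k},\qquad\|y^k-y^\star\|\le4\gamma\kappa\rho2^{-n_k}.\]
In round $k$, each client receives one message and sends one message of at most $d\,(w+O(\log(2mdk)))$ bits.

(i) Under the adaptive rule, there is
\[k_0=O\big(\kappa K+\sqrt{\kappa dK}\big)\]
such that every round after $k_0+1$ is an accepted unit step. Moreover, $n_k\ge2^{(k-k_0)/(17\sqrt d)}$ for $k\ge k_0$, and
\[\liminf_{k\to\infty}\frac{n_{k+1}}{n_k}\ge1+\frac1{34\sqrt d}.\]

(ii) Under the fixed rule with $W\ge20K$, the number of rounds until $n_k\ge N$, for any $N\ge2$, is
\[O\Big(\kappa K+\frac{dK}W+\log N+\sqrt{\frac{dN}W}+\frac NW\Big).\]
For $W=N\ge\max\{20,\sqrt d\}K$, this is $O(\kappa K+\sqrt d+\log N)$.

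(iii) Until $n_k\ge N$, a client solves (\ref{local}) once per round and at most $(d+1)\log N$ further times.
\end{theorem}
\begin{proof}
Convergence, the error bounds and the message lengths follow from Property~\ref{prop} and Lemma~\ref{lem:global}. A transfer opened while $n<N$ has $2\le g<N/20$, and each transfer doubles $g$. This proves (iii).

\emph{Initial phase.} Let $k_0$ be the first round at whose end $g\ge K$. By Lemma~\ref{lem:global}, $\min\{n,w\}\ge20K$ after $O(\kappa K)$ rounds. From then until $k_0$, a transfer is open in every round. There are at most $1+\log K$ transfers with $g<K$, and they have fewer than $10Kd^2$ bits in total. Every round of a transfer, except its last, carries at least $dw/2$ of them. Under the fixed rule, this gives $k_0=O(\kappa K+dK/W)$. Under the adaptive rule, $w\ge k/(16\kappa)$ in every round $k\ge18\kappa$. Any $j$ such full rounds carry at least $dj^2/(64\kappa)$ bits, which gives the bound on $k_0$ in (i).

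By Lemma~\ref{lem:unit}, every round after $k_0+1$ is an accepted unit step and raises $n$ by $g$.

\emph{Stages.} For $g\ge K$, call the rounds that use this value of $g$ a stage. A stage starts with $n\ge10g$, so $n\ge20g$ after at most $11$ of its rounds. Under the adaptive rule, or the fixed rule with $W\ge20g$, a transfer opens by the twelfth round. Its completion ends the stage.

(i) In the $j$-th round of that transfer, $w\ge jg$. The first $j$ rounds can therefore carry $dgj^2/4$ bits, which is at least $5gd^2$ for $j\ge\sqrt{20d}$. So a stage has at most $12+\sqrt{20d}\le17\sqrt d$ rounds. The lower bound on $n_k$ follows, since $n\ge10g$ and each stage doubles $g$. Summing the gains over the stages also gives $n\le n_{k_0}+34\sqrt d\,g$ throughout the stage with value $g$. Each round adds $g$ to $n$, and $g\to\infty$. This proves the bound on the $\liminf$.

(ii) Let $\bar g=\min\{W/20,\,N,\,\sqrt{NW/d}\}$. A stage with $g<\bar g$ has at most $12+10gd/W$ rounds. Together these stages take
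\[O(\log N+\bar gd/W)=O\big(\log N+\sqrt{dN/W}\big)\]
rounds. Once $g\ge\max\{\bar g,K\}$, at most $N/\bar g+2$ more rounds are needed, and $N/\bar g\le20N/W+1+\sqrt{dN/W}$.
\end{proof}

\section{Lower bounds}
Let $\mathcal C$ be the class of problems (\ref{pro}) with $m=2$, $\lambda=1$, $\frac12I\preceq\nabla^2f_i\preceq18I$, $L_3=1$ and $\|\nabla f_i(0)\|\le18$. These problems satisfy the assumptions of \cite{yf}. Since $\|P_i(0)\|\le\|\nabla f_i(0)\|/\gamma$, Alg.~\ref{server} can use $z^0=0$ and $\rho=256$ on $\mathcal C$. Then $\kappa=O(1)$ and $K=O(\log2d)$.

In round $l$ of a \emph{protocol}, each client sends $b_l$ bits. They may be any measurable function of its own $f_i$, all earlier messages and shared random coins. The output $x^k$ is a function of the coins and the messages of the first $k$ rounds. Local computation and downloads are thus free. Put
\[T_l=2(b_1+\dots+b_l).\]
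In the proofs we fix the coins, and average over them at the end. We also order the messages, so that client $1$ sends the odd ones and client $2$ the even ones.

The first lemma turns a successful guess by one client into a successful guess by the other.

\begin{lemma}\label{lem:elim}
Let $A,B$ be the independent inputs of a deterministic two-party protocol whose transcript $S$ takes at most $2^T$ values. Let $y(A,B)$ be a function and $\mathcal E(A,B,S)$ an event. Assign a set $\mathcal N(Y)$ to each finite list $Y$ of values of $y$. Let $h$ and $1/p$ be positive integers. Suppose that, for all fixed $s,B_1,\dots,B_h$ and with $y_j=y(A,B_j)$,
\begin{multline}
\Prob_A\big[\mathcal E(A,B_j,s),\ y_j\notin\mathcal N(y_1,\dots,y_{j-1})\ \ \forall j\le h\big]\\
\le2^{-T}(p^2/3)^h.\label{hyp}
\end{multline}
Then a list $Y$ with at most $h$ entries can be generated from $A$, $S$ and fresh coins so that
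\[\Prob[y(A,B)\in\mathcal N(Y)]\ge\Prob[\mathcal E(A,B,S)]-2p.\]
\end{lemma}
\begin{proof}
Each event $\{S=s\}$ is a product set $\mathcal A_s\times\mathcal B_s$, so $A$ and $B$ are independent given $S$. Given $A$ and $S=s$, draw $B_1,\dots,B_{h/p}$ independently from the law of $B$ conditioned on $\mathcal B_s$. Start from the empty list $Y_0$. Obtain $Y_i$ by appending $y(A,B_i)$ to $Y_{i-1}$ if $Y_{i-1}$ has fewer than $h$ entries, $\mathcal E(A,B_i,s)$ holds, and $y(A,B_i)\notin\mathcal N(Y_{i-1})$. Otherwise let $Y_i=Y_{i-1}$.

Fix $s$ and the samples. There are $\binom{h/p}{h}\le(3/p)^h$ sets of $h$ indices. By (\ref{hyp}), the inputs $A$ for which the list reaches length $h$ have unconditional probability at most $2^{-T}p$. Averaging over the samples and summing over $s$, the list fills up with probability at most $p$.

At most $h$ indices append an entry, so some fixed index $i$ does so with probability at most $p$. Outside these two events, $\mathcal E(A,B_i,S)$ implies $y(A,B_i)\in\mathcal N(Y_{i-1})$. Since $(A,S,Y_{i-1},B_i)$ has the same law as $(A,S,Y_{i-1},B)$, we can take $Y=Y_{i-1}$.
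\end{proof}

\subsection{Quadratic problems}
Let $d\ge4$, $q=\lfloor d/2\rfloor$, $h=\lfloor q/2\rfloor$ and $\alpha=1/50$. Draw a $q\times q$ matrix with independent centered Gaussian entries of standard deviation $\sigma=\alpha/(4\sqrt q)$, and condition on its norm being at most $\alpha$. The unconditioned norm has mean at most $2\sigma\sqrt q$ \cite{ds}, so this event has probability at least $1/2$. Let $A,B$ be independent matrices with the conditioned law.

For $x=(u,v)\in\R^q\times\R^q$, put $\Phi(x)=\frac12(\|v\|^2-\|u-v\|^2)$ and
\begin{equation}\label{inst}
\begin{aligned}
f_1(x)&=6\|(I+A)u-v-e_1\|^2+6\Phi(x)-\tfrac14\|x\|^2,\\
f_2(x)&=6\|Bu+v\|^2-6\Phi(x)-\tfrac14\|x\|^2.
\end{aligned}
\end{equation}
If $d$ is odd, add half the square of the remaining coordinate to both functions.

For $A=B=0$, both Hessians equal $6\left(\begin{smallmatrix}I&-I\\-I&2I\end{smallmatrix}\right)-\frac12I$, with eigenvalues $8.5\pm3\sqrt5$. The matrices $A,B$ change them by at most $36\alpha$ in norm. Also $\|\nabla f_i(0)\|\le18$, so the problem is in $\mathcal C$. In the objective (\ref{pro}), only the first terms of (\ref{inst}) survive. Hence the $u$-part of $x^\star$ is
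\[u(A,B)=(I+A+B)^{-1}e_1,\]
which has norm greater than $1/2$.

\begin{lemma}\label{lem:anti}
There is an absolute constant $C_*\ge1$ with the following property. Fix $1\le\ell\le h$, matrices $B_1,\dots,B_\ell$ of norm at most $\alpha$, subspaces $U_1,\dots,U_\ell\subset\R^q$ of dimension at most $h$, and numbers $\eta>0$, $\Lambda\ge1$. Let $u_j=u(A,B_j)$ and $t_j=\dist(u_j,\spn\{u_1,\dots,u_{j-1}\})$. Then
\[\Prob\big[\dist(u_j,U_j)\le\eta,\ t_j>\Lambda\eta\ \ \forall j\le\ell\big]\le(C_*/\Lambda)^{q\ell/2}.\]
\end{lemma}
\begin{proof}
\emph{Density.} Let $\omega_q$ be the volume of the unit ball of $\R^q$. Fix linearly independent $y_1,\dots,y_\ell$, and define $t_j(y)$ like $t_j$. If $\|u_j-y_j\|\le\varepsilon$, then $Ay_j$ lies within $2\varepsilon$ of the fixed point $e_1-(I+B_j)y_j$. For an unconditioned Gaussian $A$, the law of $Ay_j$ given $Ay_1,\dots,Ay_{j-1}$ is Gaussian with covariance $\sigma^2t_j(y)^2I$. So
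\[\Prob\big[\|u_j-y_j\|\le\varepsilon\ \forall j\big]\le2\prod_{j=1}^\ell\frac{\omega_q(2\varepsilon)^q}{(2\pi\sigma^2t_j(y)^2)^{q/2}}.\]
Divide by $(\omega_q\varepsilon^q)^\ell$, integrate against a nonnegative continuous function with compact support in the set of independent tuples, and let $\varepsilon\to0$. On that set, $(u_1,\dots,u_\ell)$ therefore has a density bounded by
\begin{align}
\prod_{j=1}^\ell\big(c_1\sqrt q/t_j(y)\big)^q,\label{dens}
\end{align}
where $c_1$ is an absolute constant.

\emph{Localization.} Let $\Pi$ be the orthogonal projector onto $\spn\{u_1,\dots,u_{j-1}\}$. Since $Au_i=e_1-(I+B_i)u_i$, the matrix $A\Pi$ is a function of $u_1,\dots,u_{j-1}$. So is the point $\zeta_j=(I+A\Pi+B_j)^{-1}e_1$. From
\[(I+A\Pi+B_j)(u_j-\zeta_j)=-A(I-\Pi)u_j\]
we get $\|u_j-\zeta_j\|\le\alpha t_j/(1-2\alpha)\le t_j$. On the event in question, then, $t_j\ge\max\{\Lambda\eta,\|u_j-\zeta_j\|\}$.

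\emph{Integration.} Enlarge $U_j$ to dimension $h$. Splitting $\R^q$ into $U_j$ and its orthogonal complement gives, for any $\zeta$,
\begin{align*}
&\int_{\dist(y,U_j)\le\eta}\max\{\Lambda\eta,\|y-\zeta\|\}^{-q}\,dy\\
&\quad\le\omega_{q-h}\eta^{q-h}\int_{\R^h}\max\{\Lambda\eta,\|y'\|\}^{-q}\,dy'\\
&\quad=\frac q{q-h}\,\omega_{q-h}\,\omega_h\,\Lambda^{-(q-h)}.
\end{align*}
A product of two unit balls lies in a ball of radius $\sqrt2$, so $\omega_{q-h}\omega_h\le2^{q/2}\omega_q\le(4\pi e/q)^{q/2}$. Also $q-h\ge q/2$. Now integrate (\ref{dens}) over $y_\ell,\dots,y_1$ in this order. Each integration contributes a factor of at most $c_2^q\Lambda^{-q/2}$, with $c_2$ absolute.
\end{proof}

\begin{theorem}\label{thm:quad}
There is an absolute constant $C$ such that the following holds for $d\ge4$ and every protocol with all $b_l\ge d$. On the random problem (\ref{inst}), with probability at least $2/3$,
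\begin{align}
\log\frac1{\|x^k-x^\star\|}\le C\Big(k+1+\frac1{d^2}\sum_{l=1}^kT_l\Big)\label{lb}
\end{align}
for all $k\ge0$ simultaneously.
\end{theorem}
\begin{proof}
Fix $k$, and let $p=1/(20(k+1)^3)$. A \emph{guess at time $j$} is a subspace $U$ of dimension at most $h$ computed from the first $j$ messages, fresh coins, and one matrix: that of client $1$ if $j$ is even, and that of client $2$ if $j$ is odd. Let $\beta_j(\eta)$ be the supremum of $\Prob[\dist(u(A,B),U)\le\eta]$ over such guesses.

For $1\le j\le2k$, define $\Lambda_j\ge1$ by
\[(C_*/\Lambda_j)^{qh/2}=2^{-T_{\lceil j/2\rceil}}(p^2/3)^h.\]
Take a guess $U$ at time $j$. The two matrices play symmetric roles in $u(A,B)$, so let $A$ denote the matrix of the sender of message $j$. Let $B$ denote the other matrix, together with the coins of the guess. Apply Lemma~\ref{lem:elim} to the first $j$ messages, with $y=u(A,B)$, $\mathcal E=\{\dist(y,U)\le\eta\}$ and
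\[\mathcal N(Y)=\{y:\dist(y,\spn Y)\le\Lambda_j\eta\}.\]
Fixing $s$ and $B$ fixes $U$, so Lemma~\ref{lem:anti} with $\ell=h$ verifies (\ref{hyp}). The sender can compute message $j$ from its matrix and the earlier messages. Hence $\spn Y$ is a guess at time $j-1$, and
\[\beta_j(\eta)\le\beta_{j-1}(\Lambda_j\eta)+2p.\]

Let $\Lambda_0=C_*p^{-2/q}$. Since $\|u(A,B)\|>1/2$, Lemma~\ref{lem:anti} with $\ell=1$ gives $\beta_0(1/(2\Lambda_0))\le p$. The span of the $u$-part of $x^k$ is a guess at time $2k$. With $\eta_k=1/(2\Lambda_0\cdots\Lambda_{2k})$, we obtain
\[\Prob\big[\|x^k-x^\star\|\le\eta_k\big]\le(4k+1)p\le\frac1{5(k+1)^2}.\]
These probabilities sum to less than $1/3$ over $k\ge0$. Since $q\ge h\ge d/7$,
\[\log\frac1{\eta_k}=O\Big((k+1)\Big(1+\frac{\log(k+1)}d\Big)+\sum_{l\le k}\frac{T_l}{d^2}\Big).\]
The sum absorbs the logarithmic term, because $T_l\ge2ld$.
\end{proof}

Let $\nu_k$ be the maximum of $0$ and the numbers $\log(1/\|x^l-x^\star\|)$, $l\le k$. It counts the correct digits after $k$ rounds.

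\begin{corollary}\label{cor:order}
Let $d\ge4$ and $C_0\ge1$. Suppose that the uploads of a method in round $k$ never exceed $C_0d(\nu_{k-1}+\log(2dk))$ bits on $\mathcal C$. Then on (\ref{inst}), with probability at least $2/3$,
\[\limsup_{k\to\infty}\nu_k^{1/k}\le1+C_1/\sqrt d,\]
where $C_1$ depends only on $C_0$.
\end{corollary}
\begin{proof}
Put $\tau=1+C_1/\sqrt d$ and $N_k=N_0\tau^k$ with $N_0\ge1$. Truncate the uploads of round $k$ to at most $2C_0dN_{k-1}$ bits. After padding, this is a protocol with $d\le b_k\le3C_0dN_{k-1}$. Summing two geometric series gives
\[\sum_{l\le k}\frac{T_l}{d^2}\le\frac{6C_0\tau N_k}{d(\tau-1)^2}\le\frac{6C_0(1+C_1)}{C_1^2}N_k.\]
Choose $C_1$ so that this is at most $N_k/(2C)$. Then choose $N_0$ so that $C(k+1)\le N_k/2$ and $\log(2d(k+1))\le N_k$ for all $k\ge0$. On the event (\ref{lb}), the truncated protocol has $\nu_k\le N_k$ for all $k$. By induction on $k$, no upload is actually truncated on this event, so the two runs coincide.
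\end{proof}

By Theorem~\ref{thm:main}, Alg.~\ref{server} with the adaptive rule meets this budget with an absolute $C_0$. The optimal order is therefore $1+\Theta(1/\sqrt d)$.

\subsection{The number of rounds for a given accuracy}
The term $\log N$ comes from problems that are not quadratic.

\begin{theorem}\label{thm:tree}
For all integers $d,k,T\ge1$, there is a random problem in $\mathcal C$ on which every protocol with $T_k\le T$ satisfies
\[\log\frac1{\|x^k-x^\star\|}\le C'\,9^k\log(2kT)\]
with probability at least $3/4$. Here $C'$ is an absolute constant.
\end{theorem}
\begin{proof}
We construct functions of one variable. For $d>1$, add half the squared norm of the other coordinates.

Let $p=1/(20k)$ and $\Delta=6T/p^2$, and consider the complete $\Delta$-ary tree of depth $2k+1$. Each internal node $\theta$ has an independent uniform pointer $\pi_\theta\in\{1,\dots,\Delta\}$ to a child. Client $1$ owns the pointers at odd depths, and client $2$ those at even depths. They define a path $\theta_0,\dots,\theta_{2k+1}$ from the root to a leaf.

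Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $c_\psi\ge1$ bound $|\psi'|$ and $|\psi''|$. Put $r_0=\frac12$ and $r_{l+1}=r_l^3/(12c_\psi\Delta)$. A node $\theta$ of depth $l$ receives the open interval with center $c_\theta$ and radius $r_l$. The root has center $0$, and the $j$-th child of $\theta$ has center $c_\theta+2jr_{l+1}$. The intervals of the children are disjoint and lie within $r_l/2$ of $c_\theta$. Set $f_i(0)=0$ and
\[f_i'(x)=x-6\sum_{\theta\text{ owned by }i}\pi_\theta\,r_{l+1}\,\psi\Big(\frac{x-c_\theta}{r_l}\Big),\]
where $l$ is the depth of $\theta$. Depth $l$ contributes at most $r_l^2/2$ to $|f_i''-1|$ and at most $r_l/2$ to $|f_i'''|$. Since $\sum_lr_l\le1$ and $|f_i'(0)|\le1$, the problem is in $\mathcal C$.

At the center of $\theta_{2k+1}$, the bumps on the path equal $1$ and all others vanish. The sum telescopes, so $f_1'(x)+f_2'(x)+x=0$ there. This center is thus $x^\star$, and an error below $r_{2k+1}$ identifies the leaf. Note that $\log(1/r_{2k+1})=O(9^k\log(2kT))$.

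Define a guess at time $j$ as in Theorem~\ref{thm:quad}, except that it is now a list of at most $T$ nodes. Let $\beta_j$ be the largest probability that it contains $\theta_{j+1}$. Client $1$ does not own the root, so $\beta_0\le T/\Delta\le p$.

For $j\ge1$, the sender of message $j$ owns depth $j$. Apply Lemma~\ref{lem:elim} with $h=T$, $y=\theta_j$, $\mathcal N(Y)=Y$, and $\mathcal E$ the success of a guess at time $j$. To check (\ref{hyp}), condition on the sender's pointers at depths less than $j$. This fixes $y_1,\dots,y_T$. If these nodes are distinct, their pointers are independent, and each must hit a fixed list of at most $T$ nodes. The probability is at most $(T/\Delta)^T=2^{-T}(p^2/3)^T$. Hence $\beta_j\le\beta_{j-1}+2p$, and $\beta_{2k}\le(4k+1)p\le1/4$.
\end{proof}

\begin{corollary}\label{cor:rounds}
There is an absolute constant $C_2$ with the following property. Let $d\ge4$, $C_2\log(dN)\le W\le N$ and $NW\ge d\log^2d$. With messages of $dW$ bits, the least number of rounds that gives $\|x^k-x^\star\|\le2^{-N}$ with probability at least $1/2$ on every problem in $\mathcal C$ is
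\[\Theta\big(\log N+\sqrt{dN/W}+N/W\big).\]
\end{corollary}
\begin{proof}
For the upper bound, run Alg.~\ref{server} with the fixed word length $\lfloor W/2\rfloor$ until $n\ge N+\log(\kappa\rho)$. This takes $O(N)$ rounds by Lemma~\ref{lem:global}. So for large $C_2$, the messages fit into $dW$ bits and $\lfloor W/2\rfloor\ge20K$. In Theorem~\ref{thm:main}(ii), the hypotheses make both $\kappa K$ and $dK/W$ of order at most $\sqrt{dN/W}$.

Conversely, suppose that $k$ rounds suffice. We have $T_l=2ldW$, and we bound the three terms in turn.

Theorem~\ref{thm:quad} gives $N=O(k+1+k^2W/d)$. Since $\sqrt{dN/W}\le N$, this yields $k+1=\Omega(\sqrt{dN/W})$.

By (\ref{dens}) with $\ell=1$ and $\|u(A,B)\|>1/2$, a fixed point is within $2^{-N}$ of $u(A,B)$ with probability at most $(c_32^{-N})^q$, with $c_3$ absolute. For fixed coins there are at most $2^{T_k}$ outputs. So $2^{T_k}(c_32^{-N})^q\ge1/2$, and $k+1=\Omega(N/W)$.

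Finally, $k+1=\Omega(\log N)$ follows from the first bound if $\log N\le\sqrt d$. Otherwise $d<\log^2N$, and we may assume $k\le\log N$. Theorem~\ref{thm:tree}, applied with $k+1$ rounds, then gives $N=O(9^k\log N)$ and the same conclusion. Since $N\ge C_2$ is large, $k+1$ can be replaced by $k$ in all three bounds.
\end{proof}

\section{Discussions}
\noindent\emph{Notion of convergence}:\\
The superlinear convergence in \cite{yf} refers to quotients of successive errors. In Theorem~\ref{thm:main}(i), the quotient statement is about the certified bound $2^{-n_k}$, and the true error may be smaller by accident. If a sequence with the quotient property is wanted, the server can report $y^k+k\gamma\rho2^{-n_k}e$ for a fixed unit vector $e$. Its error is $(1+o(1))k\gamma\rho2^{-n_k}$, so its Q-order is at least $1+1/(34\sqrt d)$.

\medskip
\noindent\emph{Computation and storage}:\\
The saving in rounds costs each client at most $(d+1)\log N$ extra local solves, in batches of $d+1$. The server's model consists of $m$ blocks of size $d\times d$, whereas QND2R keeps a dense matrix of size $md\times md$. Local solves need not be exact, because rounding uses only half of the errors that the proofs allow. It suffices to have error $\delta/(2\sqrt m)$ for the reply and error $2^{-4g}t/(4d)$ for each solve in (\ref{fd}), with the entries of $D_i$ clipped to $[-1,1]$.

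\medskip
\noindent\emph{Scope of the optimality}:\\
The lower bounds settle the dependence on the dimension, the accuracy and the word length, up to constant factors, on the class $\mathcal C$. We do not claim that the initial phase is optimal in $\kappa$ or $m$. The gain concerns high accuracy, from about $\sqrt d\log d$ bits onward for well-conditioned problems. The results are theoretical, and we have not tested the method numerically.

\end{document}
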